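\documentclass[12pt,a4paper]{article}
\title{Self-Tuning Properties of Intermittent Control:\\
Unstable Single-Input Single-Output Linear Systems\\ Need No Probing Signal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{times,a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\LL}{\mathbf{L}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Ae}{\hat{\A}}
\newcommand{\Be}{\hat{\B}}
\newcommand{\Ce}{\hat{\C}}
\newcommand{\Ke}{\hat{\K}}
\newcommand{\Le}{\hat{\LL}}
\newcommand{\vt}{\vartheta}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\maketitle
\begin{abstract}
Certainty-equivalence adaptive intermittent control is shown to supply its own
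excitation. One controller, with no probing signal and no knowledge of the system
order, parameters or noise model, almost surely stabilises and identifies every
minimal single-input single-output linear system which has Gaussian innovations
and a pole in the open right half-plane. With a linear-quadratic design, and a
threshold and minimum interval which tend slowly to zero, it attains the LQG cost
of the known system. The estimator is a global minimisation of penalised
prediction error. In the noise-free case, with known order, a fixed positive
threshold and a design having a stability margin, no periodic pattern of events
survives least-squares adaptation.
\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}
An event-driven intermittent controller \citep{GawWan09,GawLor11,GawGolLor15}
plans a control trajectory from a model, follows it in open loop, and plans again
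when the observed state has departed too far from the plan. The idea has roots in
physiology \citep{Cra47} and in engineering \citep{RonArsGaw99,MonAnt03}.

The starting point here is the sensitivity analysis of \citet{Gaw17}, in which an
incorrect model of an unstable system gives rise to limit cycles. That paper
suggests that these cycles should help an adaptive controller to learn.
\citet{Alv23} have since reported, from simulation and experiment, that the events
do provide excitation. The theoretical question is whether this excitation is
enough: can an intermittent controller simply fit a model, treat it as true, and
be certain to succeed?

For continuous feedback, this \emph{certainty-equivalence} approach is well
understood in the minimum-variance control of minimum-phase systems
\citep{AstWit73,GuoChe91,Liu26a}. Two obstacles arise more generally. First, the
estimate may approach an unstabilisable model, making the feedback gain arbitrarily
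large. Second, a fixed feedback law hides parameters on which the optimal
controller depends \citep{LinKumSei85,Pol86}. The established remedies are to
modify or bias the estimate \citep{LozZha94,CamKum98}, to add a purpose-built
excitation signal \citep{KreSmi86}, or both \citep{Guo96,DunGuoPas99}. The
output-feedback methods of \citet{Lal20} and \citet{Liu26b} give regret bounds, but
use probing inputs and prior information about the system. The event-triggered
identifier of \citet{KarKrs18} needs no probing, but its exact convergence is for
noise-free measurement of the whole state.

This paper shows that intermittency removes both obstacles for unstable minimal
single-input single-output systems. The system may be non-minimum phase, and only
a noisy output is measured. No stabilising controller, parameter bound, order
bound or positive real condition is assumed, and the estimates may come
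arbitrarily close to unstabilisable models. Theorem~\ref{th:main} gives stability
and convergence of the model at the rate $t^{-1/2+o(1)}$ for \emph{every} such
system. It also gives the optimal cost when a linear-quadratic design is used and
the threshold and minimum interval tend slowly to zero. Theorem~\ref{th:free}
treats the noise-free setting of \citet{Gaw17} when the order is known and the
design has a stability margin.

That switching between feedback laws can restore identifiability is classical
\citep{SodLjuGus76}. So is the principle that an estimate converges when
excitation outgrows the logarithm of the signal energy \citep{LaiWei82}. The new
ingredients are quantitative bounds which hold before anything is known about
stability. An intermittent input excites all system parameters in proportion to
its energy, and it cannot cancel filtered noise. Moreover, a model which fits the
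data must answer a large unstable state with a large input. Thus a loop which
starts to diverge identifies itself.

\S~\ref{sec:back} describes the controller. \S~\ref{sec:analysis} states and proves
the two theorems, \S~\ref{sec:ex} applies them to some examples and
\S~\ref{sec:conc} sets out what remains open.

\section{Background}\label{sec:back}
This section assembles the observer, hold and event detector of
\citet{GawGolLor15}, without time delay, together with a prediction-error
estimator.

The symbol $|\cdot|$ denotes the Euclidean norm of the entries of a vector or
matrix, or of the coefficients of a polynomial. The $L^2$ norm of $g$ on an
interval $I$ is $\|g\|_I$, and $\|g\|_T=\|g\|_{[0,T]}$. The operator $d/dt$ is
written $D$. A rational function of $s$ placed before a signal denotes causal
filtering from zero initial conditions.

\subsection{Continuous Control}\label{sec:cont}
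A \emph{model} of order $\nu\ge1$ is a triple $\vt=(\hat a,\hat b,\hat c)$ of real
polynomials, where $\hat a$ and $\hat c$ are monic of degree $\nu$,
$\deg\hat b<\nu$, and $\hat c$ is Hurwitz. Its observer canonical realisation is
\begin{equation}
\Ce=(1,0,\dots,0),\quad \Ae=\mathbf S-\hat{\mathbf a}\Ce,\quad
\Be=\hat{\mathbf b},\quad \Le=\hat{\mathbf c}-\hat{\mathbf a}.
\end{equation}
Here $\mathbf S$ is the upper shift matrix, and the columns $\hat{\mathbf a}$,
$\hat{\mathbf b}$, $\hat{\mathbf c}$ hold the coefficients of
$s^{\nu-1},\dots,1$. The transfer function is $\hat b/\hat a$, and
$\Ae_o=\Ae-\Le\Ce$ has characteristic polynomial $\hat c$.

The \emph{actual} system is a model $\theta=(a,b,c)$ of order $n$, with $a$ and $b$
coprime, driven by a standard Wiener process $W$ with filtration $\mathcal F_t$:
\begin{equation}\label{eq:sys}
\begin{cases}
dx=(\A x+\B u)\,dt+\sigma\LL\,dW\\
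dY=y\,dt+\sigma\,dW,\qquad y=\C x.
\end{cases}
\end{equation}
The initial state is fixed but arbitrary, $Y(0)=0$, and only $Y$ is measured. This
is the innovations form: a system with separate white process and measurement noise
takes this form when $x$ is the state of its steady-state Kalman filter
\citep{KwaSiv72}.

Each model defines an \emph{observer}:
\begin{equation}\label{eq:obs}
dx_\vt=(\Ae_o x_\vt+\Be u)\,dt+\Le\,dY,\qquad x_\vt(0)=0,\qquad y_\vt=\Ce x_\vt.
\end{equation}

A \emph{design} assigns to each coprime pair $(\hat a,\hat b)$ a state-feedback gain
$\Ke$ such that, for each order:
\begin{enumerate}
\item $\Ke$ is a continuous function of the pair;
\item $\Ae_c=\Ae-\Be\Ke$ is Hurwitz, and the moduli of its eigenvalues are bounded
by a polynomial in $|\hat a|+|\hat b|$.
\end{enumerate}
Pole placement is a design. So is linear-quadratic (LQ) optimisation of
$y^2+Ru^2$ with $R>0$, because its closed-loop poles are eigenvalues of the
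Hamiltonian matrix. No bound is placed on $\Ke$ itself. The gain assigned to the
actual system is $\K$, and $\A_c=\A-\B\K$.

\subsection{Intermittent Control}
A model is \emph{admissible} if $\hat a$ and $\hat b$ are coprime and $\Le\ne0$. Such
models are dense and exclude only a set of measure zero. The event times are
$0=t_0<t_1<\cdots$, and $\Delta_i=t_{i+1}-t_i$. On $[t_i,t_{i+1})$ the controller
uses an admissible model $\vt_i$ of order $\nu_i$. Its observer state is
$x_o=x_{\vt_i}$, obtained by applying \eqref{eq:obs} to the whole record.

The control signal comes from the system-matched hold \citep{GawWan11} of that
model:
\begin{equation}\label{eq:hold}
\dot x_h=\Ae x_h+\Be u,\qquad u=-\Ke x_h,\qquad x_h(t_i)=x_o(t_i).
\end{equation}
If $\chi_i$ is the characteristic polynomial of $\Ae_c$, then $\chi_i(D)x_h=0$ and
$\chi_i(D)u=0$ on this interval. The event detector is
\begin{equation}\label{eq:event}
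t_{i+1}=\inf\{t\ge t_i+\delta(t_i):\ |x_h(t)-x_o(t)|\ge q(t_i)\}.
\end{equation}
The minimum interval $\delta(t)\in(0,1]$ and the threshold $q(t)\ge0$ are
deterministic and non-increasing, with limits $\delta_\infty$ and $q_\infty$. It is
assumed that $1/\delta(t)=t^{o(1)}$. Constant $\delta$ and $q$ give the usual
event-driven controller, and $q=0$ gives the clock-driven one. Only finitely many
events occur in a finite time.

\subsection{Parameter Estimation}
The criterion is the prediction error, with a ridge penalty and an order penalty of
the kind used by \citet{CheGuo91}:
\begin{align}
J_t(\vt)&=\int_0^t y_\vt^2\,dt'-2\int_0^t y_\vt\,dY+|\vt|^2+\nu^3\log^2\hat Z_t
\label{eq:J}\\
\text{where }\hat Z_t&=3+t+\sup_{[0,t]}|Y|+\|u\|_t.
\end{align}
The first model $\vt_0$ is any admissible model. For $i\ge1$, $\vt_i$ is any
admissible model, chosen measurably from the data up to $t_i$, such that
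\begin{equation}\label{eq:est}
J_{t_i}(\vt_i)\le\inf_\vt J_{t_i}(\vt)+1/i.
\end{equation}
The infimum is over all models of all orders. The proof of Lemma~\ref{lem:est}
shows that $J_t$ is continuous in $\vt$ and bounded below, so such a choice exists.
An exact minimiser may be used whenever there is an admissible one.

\section{Self-tuning analysis}\label{sec:analysis}
This section proves two results about the controller of \S~\ref{sec:back}.

\begin{theorem}\label{th:main}
Let $\sigma>0$, let $a$ and $b$ be coprime, and let $a$ have a root with positive
real part. Then, for every design and initial state, the following hold almost
surely.
\begin{enumerate}
\item[(i)] There are infinitely many events, $\nu_i=n$ for all large $i$, and
$|\vt_i-\theta|\le t_i^{-1/2+o(1)}$. If $\delta$ is constant, then
$|\vt_i-\theta|=O\big(\sqrt{\log t_i/t_i}\,\big)$.
\item[(ii)] $\|x\|_T^2+\|u\|_T^2=O(T)$, and
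\begin{equation}
\limsup_{T\to\infty}\frac1T\|u+\K x\|_T^2\le C_0\,(q_\infty^2+\sigma^2\delta_\infty),
\end{equation}
where $C_0$ depends only on $\theta$ and $\K$.
\item[(iii)] For the LQ design with $q_\infty=\delta_\infty=0$,
\begin{equation}
\lim_{T\to\infty}\frac1T\int_0^T(y^2+Ru^2)\,dt=\sigma^2\LL^T\PP\LL,
\end{equation}
where $\PP$ is the stabilising solution of the control Riccati equation of the
actual system. This is the optimal LQG cost when $\theta$ is known.
\end{enumerate}
\end{theorem}

When $\sigma=0$, the polynomial $c$ does not affect \eqref{eq:sys} and the designer
may choose it freely. If \eqref{eq:est} is restricted to models of order $n$ with
$\hat c=c$, it becomes ordinary linear least squares.

\begin{theorem}\label{th:free}
Let $\sigma=0$, let $a$ and $b$ be coprime, and let $\delta$ and $q>0$ be constant.
Use only models of order $n$ with $\hat c=c$, and a design which places the
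eigenvalues of $\Ae_c$ in $\re s\le-\gamma$ for a fixed $\gamma>0$. Then, for every
initial state, $x$ and $u$ are bounded. Either the events stop, or
$\vt_i\to\theta$ and $\Delta_i\to\infty$.
\end{theorem}

In the proofs, $X\lesssim X'$ means $X\le CX'$. Unless stated otherwise, constants
$C$ and exponents $k$ may depend on the system, the controller and the sample path,
and may change from line to line. They never depend on time, on the event index, or
on a model or polynomial over which a statement is quantified. Integrals of smooth
kernels against $dW$ are evaluated pathwise by parts, and the bound
$\sup_{[0,t]}|W|\lesssim1+t$ is used freely. The size of the signals is measured by
\begin{equation}
Z_t=3+t+\sup_{[0,t]}(|x|+|W|)+\|u\|_t.
\end{equation}
If the eigenvalues of a $\nu\times\nu$ matrix $F$ lie in $\re s\le-\gamma$, Schur
triangularisation gives \citep{Van77}
\begin{equation}\label{eq:exp}
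|e^{Ft}z|\le(1+|F|t)^\nu e^{-\gamma t}|z|,\qquad t\ge0.
\end{equation}

\subsection{Error equations}
Let $\epsilon_\vt=y_\vt-y$ and $\epsilon_i=\epsilon_{\vt_i}$. The observer
\eqref{eq:obs} can be rewritten as
\begin{equation}\label{eq:obs2}
dx_\vt=(\Ae x_\vt+\Be u-\Le\epsilon_\vt)\,dt+\sigma\Le\,dW.
\end{equation}
Write $\C(sI-\A)^{-1}x(0)=a_0/a$. Then $\dot Y$ is the sum of
$\frac ba u+\sigma\frac ca\dot W$ and the impulse response of $a_0/a$. Also
$\epsilon_\vt=\frac{\hat b}{\hat c}u-\frac{\hat a}{\hat c}\dot Y+\sigma\dot W$.
Take an integer $m\ge n+\nu$ and put $f=(s+1)^m$. Eliminating $\dot Y$ gives
\begin{align}
\frac{a\hat c}{f}\,\epsilon_\vt&=\frac pf\,u+\sigma\frac rf\,\dot W-\phi\\
\text{where }p&=a\hat b-\hat ab,\qquad r=a\hat c-\hat ac,
\end{align}
and $\phi$ is the impulse response of $\hat aa_0/f$. Both $p$ and $r$ have degree less
than $m$, and
\begin{equation}\label{eq:fit}
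\Big\|\frac pf u+\sigma\frac rf\dot W\Big\|_T\lesssim|\vt|\,(1+\|\epsilon_\vt\|_T),
\end{equation}
with a constant depending on $m$.

If $\nu=n$, then $p=a(\hat b-b)-(\hat a-a)b$ and $r=a(\hat c-c)-(\hat a-a)c$. As $a$
and $b$ are coprime,
\begin{equation}\label{eq:syl}
|\hat a-a|+|\hat b-b|\lesssim|p|,\qquad|\vt-\theta|\lesssim|p|+|r|.
\end{equation}
If $\nu<n$, multiply $\hat a$ and $\hat b$ by $(s+1)^{n-\nu}$ and apply the first
inequality. The new polynomials both vanish at $-1$, whereas $a$ and $b$ have no
common root. Hence
\begin{equation}\label{eq:low}
|p|\gtrsim1\quad\text{when }\nu<n.
\end{equation}

When $\nu_i=n$, define $\tilde x=x_{\vt_i}-x$, $e=x_o-x_h$ and $v=u+\K x$. These
satisfy
\begin{align}
d\tilde x&=\big(\Ae_o\tilde x+(\Ae-\A)x+(\Be-\B)u\big)dt+\sigma(\Le-\LL)\,dW,
\label{eq:xt}\\
de&=(\Ae e-\Le\C\tilde x)\,dt+\sigma\Le\,dW,\qquad e(t_i)=0,\label{eq:e}\\
dx&=(\A_cx+\B v)\,dt+\sigma\LL\,dW,\qquad v=(\K-\Ke)x+\Ke(e-\tilde x).\label{eq:x}
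\end{align}
Equation \eqref{eq:xt} holds from time zero with the model held at $\vt_i$.

Finally, let $t\ge1$ and $I=[t-1,t]$. Solving \eqref{eq:sys} backwards from $t$ and
using observability gives
\begin{equation}\label{eq:O1}
|x(t)|\lesssim\sup_{t'\in I}|Y(t)-Y(t')|+\|u\|_I+\sigma\sup_I|W|.
\end{equation}
If $\Le\ne0$, the increments of $Y$ can be recovered from \eqref{eq:obs}. Thus, for
models of bounded order,
\begin{equation}\label{eq:O2}
|x(t)|\lesssim|\vt|\big(1+|\Le|^{-1}\big)
\Big(\sup_I|x_\vt|+\|u\|_I+\sigma\sup_I|W|\Big).
\end{equation}

\subsection{Estimation error}
The first bound is a covering argument of a standard kind. It needs neither
stability nor excitation.

\begin{lemma}\label{lem:est}
Let $\sigma>0$. Almost surely $\nu_i\le n$ for all but finitely many $i$, and
\begin{equation}\label{eq:log}
|\vt_i|+\|\epsilon_i\|_{t_i}\lesssim\log Z_{t_i}.
\end{equation}
When $\nu_i=n$, the right-hand side can be replaced by $\sqrt{\log Z_{t_i}}$.
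\end{lemma}

\begin{proof}
Let $u$ be any adapted, locally bounded input and put
$M_t(\vt)=\int_0^t\epsilon_\vt\,dW$. Up to terms independent of $\vt$, the two
integrals in \eqref{eq:J} contribute $\|\epsilon_\vt\|_t^2-2\sigma M_t(\vt)$.
Integration by parts gives the pathwise formulae
\begin{align*}
x_\vt(t)&=\Le Y(t)+\int_0^te^{\Ae_o(t-t')}(\Be u+\Ae_o\Le Y)\,dt',\\
M_t(\vt)&=\epsilon_\vt(t)W(t)-\int_0^tWg_\vt\,dt'
-\tfrac\sigma2(\Ce\Le-\C\LL)\big(W(t)^2+t\big),
\end{align*}
where $g_\vt=\Ce(\Ae_ox_\vt+\Be u+\Le y)-\C(\A x+\B u)$. Suppose that $Z_t$ and $\nu$
are at most $2^j$. By \eqref{eq:exp} and Duhamel's formula, $M_t(\vt)$ and
$\|\epsilon_\vt\|_t^2$ are then Lipschitz on the set of models of order $\nu$ with
$|\vt|\le2^j$. The Lipschitz constant is at most $2^{k_1\nu j}$, with $k_1$
deterministic. Choose a $2^{-k_1\nu j}$-net in that set. It needs at most
$e^{k_2\nu^2j}$ points, with $k_2$ deterministic.

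For fixed $\vt$, the maximal inequality for the exponential supermartingale of
$M_t(\vt)/(2\sigma)$ gives
\[
\Pr\Big\{\sup_t\big(2\sigma M_t(\vt)-\tfrac12\|\epsilon_\vt\|_t^2\big)
\ge4\sigma^2l\Big\}\le e^{-l}.
\]
Take $l=(k_2+1)\nu^2j$ and sum over the nets, $\nu$ and $j$. By the Borel--Cantelli
lemma, almost surely none of these events occurs for $j\ge j_0$. Given $t$ and
$\vt$, take the least $j\ge j_0$ with $2^j\ge Z_t+|\vt|+\nu$ and move to the nearest
net point. With Young's inequality this gives
\[
2\sigma M_t(\vt)-\tfrac12\|\epsilon_\vt\|_t^2
\le C\nu^2\log(Z_t+|\vt|+\nu)\le\tfrac12|\vt|^2+C\nu^3\log Z_t.
\]
The error $\epsilon_\theta$ is deterministic and decays exponentially, so
$\|\epsilon_\theta\|_t$ and $M_t(\theta)$ are bounded. Hence, for all $t$ and $\vt$,
\[
J_t(\vt)-J_t(\theta)\ge\tfrac12\big(|\vt|^2+\|\epsilon_\vt\|_t^2\big)
-C\nu^3\log Z_t+(\nu^3-n^3)\log^2\hat Z_t.
\]
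The sharper term $C\nu^2\log(Z_t+|\vt|+\nu)$ shows also that each $J_t$ is bounded
below.

Now $\hat Z_t\lesssim Z_t^2$, and $Z_t\lesssim\hat Z_t$ by \eqref{eq:O1}, so their
logarithms are comparable and tend to infinity. If $\nu>n$, then
$\nu^3-n^3\ge\nu^3/(n+1)^3$. For large $t$ the right-hand side therefore exceeds $1$
for all $\nu>n$. As $J_{t_i}(\vt_i)\le J_{t_i}(\theta)+1$, all three assertions
follow.
\end{proof}

From now on $m$ is fixed so that $m\ge n+\nu_i$ for all $i$. It may depend on the
sample path; the almost sure statements below hold for all integers $m$ at once.

\subsection{Excitation analysis}
Say that $u$ is \emph{$\delta$-intermittent on $[0,T]$} if $[0,T]$ can be divided
into intervals of length at least $\delta$, on each of which $\chi(D)u=0$ for some
monic polynomial $\chi$ of degree at most $m$. The polynomial may change from one
interval to the next. The control signal \eqref{eq:hold} is
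$\delta(t_i)$-intermittent on $[0,t_i]$.

One elementary fact is needed. Let $\pi$ be a monic polynomial of degree at most
$2m$ whose roots have modulus at most $\Lambda$, where $\Lambda\ge1$. If $\pi(D)g=0$
on a bounded interval $I$ of length at least $1/\Lambda$, then for $0\le j\le2m$
\begin{equation}\label{eq:markov}
\|D^jg\|_I\lesssim\Lambda^j\|g\|_I,\qquad
\sup_I|D^jg|\lesssim\Lambda^{j+1}\|g\|_I.
\end{equation}
To see this, rescale time so that $\Lambda=1$. On a unit interval, $\|g\|$ is a norm
on the initial data which depends continuously on $\pi$, and $\pi$ ranges over a
compact set. It therefore bounds the derivatives uniformly. Then cover $I$ by unit
subintervals, using no point more than twice.

The first proposition shows that control energy is excitation.

\begin{proposition}\label{pr:energy}
Let $T\ge1$, $0\le\gamma\le1$ and $\Lambda\ge1/\delta\ge1$. Let $u$ be
$\delta$-intermittent on $[0,T]$, with the roots of every $\chi$ in
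$\mathcal R=\{|s|\le\Lambda,\ \re s\le-\gamma\}$. Put $\tau=\min(T,1/\gamma)$. Then,
for every polynomial $p$ of degree less than $m$,
\begin{equation}
|p|\,\|u\|_T\le C(\Lambda\tau)^k\Big\|\frac pfu\Big\|_T,
\end{equation}
where $C$ and $k$ depend only on $m$.
\end{proposition}

\begin{proof}
Write $p=p_0\prod(s-\rho)$, so that $|p|\le|p_0|\prod(1+|\rho|)$. Call a root $\rho$
\emph{near} if it lies within $1/(2\tau)$ of $\mathcal R$, and \emph{far} otherwise.
Near factors will be inverted over $[0,T]$, and far factors between events.

For a near root, $1+|\rho|\le3\Lambda$ and $\int_0^T|e^{\rho t}|\,dt\le2\tau$. Let
$p_1$ be the monic product of the far factors, and $z=\frac{p_1}fu$. Inverting the
near factors by convolution gives
\begin{equation}\label{eq:near}
|p_0|\prod_{\rm near}(1+|\rho|)\ \|z\|_T\le(6\Lambda\tau)^m\Big\|\frac pfu\Big\|_T.
\end{equation}

On an interval $I$ of the partition, $f(D)z=p_1(D)u$ and so $\chi(D)f(D)z=0$. By
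\eqref{eq:markov}, $\|p_1(D)u\|_I\lesssim\Lambda^m\|z\|_I$.

Let $\rho$ be far, let $d=\deg\chi$, and write $\chi(s)=\chi(\rho)+(s-\rho)\chi_\rho(s)$.
Any solution of $\chi(D)g=0$ satisfies $\chi(\rho)g=-\chi_\rho(D)(D-\rho)g$, and
$(D-\rho)g$ is again a solution. Thus \eqref{eq:markov} gives
\[
|\chi(\rho)|\,\|g\|_I\lesssim(\Lambda+|\rho|)^{d-1}\|(D-\rho)g\|_I.
\]
Treating $|\rho|\le2\Lambda$ and $|\rho|>2\Lambda$ separately shows that every root of
$\chi$ is at least $(\Lambda+|\rho|)/(6\Lambda\tau)$ from $\rho$. Hence
$(1+|\rho|)\|g\|_I\lesssim(\Lambda\tau)^m\|(D-\rho)g\|_I$. Applying this to each far
factor in turn,
\[
\prod_{\rm far}(1+|\rho|)\ \|u\|_I\lesssim(\Lambda\tau)^k\|z\|_I.
\]
Square, sum over the intervals and use \eqref{eq:near}.
\end{proof}

The second proposition shows that an intermittent input cannot cancel filtered
noise, however it has been generated.

\begin{proposition}\label{pr:noise}
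Almost surely, for all sufficiently large $T$, the inequality
\begin{equation}\label{eq:angle}
\sqrt T\,|r|+\Big\|\frac pfu\Big\|_T\lesssim
\delta^{-m}\Big\|\frac pfu+\frac rf\dot W\Big\|_T
\end{equation}
holds for every $\delta\in(0,1]$, every $u$ which is $\delta$-intermittent on
$[0,T]$, and all real polynomials $p$, $r$ of degree less than $m$.
\end{proposition}

\begin{proof}
It is enough to consider $\delta=2^{-l}$ with $l=0,1,\dots$ Put
$z=\frac pfu+\frac rf\dot W$. Divide $[0,\lfloor T\rfloor]$ into
$N=4\lfloor T\rfloor/\delta$ \emph{cells} of length $\delta/4$, and each cell into
$2m+1$ equal \emph{slots}. At most $N/4$ cells contain a break point of $u$ in their
interior.

Rescale a fixed smooth bump function to a function $\psi$ of unit $L^2$ norm,
supported inside one slot. The derivatives of the bump are linearly independent and
the slot is shorter than $1$. Therefore
\[
\|f(-D)\psi\|\lesssim\delta^{-m},\qquad\|r(-D)\psi\|\gtrsim|r|.
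\]
In a cell with no interior break point, let $\psi_0,\dots,\psi_{2m}$ be the translates
of $\psi$ to its slots. Testing the equation $f(D)z=p(D)u+r(D)\dot W$ gives
\begin{equation}\label{eq:test}
\int z\,f(-D)\psi_j\,dt=\int\big(p(D)u\big)\psi_j\,dt+\int r(-D)\psi_j\,dW.
\end{equation}
Since $\chi(D)u=0$ on the cell, the first term on the right satisfies a linear
recurrence in $j$ of order at most $m$. As in Prony's method, its
$(m+1)\times(m+1)$ Hankel matrix is singular.

Choose an orthonormal basis for the span of $\psi,\dots,D^{m-1}\psi$. The last term
of \eqref{eq:test} is then $\|r(-D)\psi\|\,\alpha^TG_j$. The unit vector
$\alpha\in\mathbb R^m$ is the same in all slots and cells. The $G_j$ do not depend on
$r$ or $u$, and are standard Gaussian vectors, independent over all slots and cells.
For each cell, let $\varsigma(\alpha)$ be the least singular value of the Hankel
matrix of $(\alpha^TG_j)$. Form the Hankel matrices of \eqref{eq:test} and multiply by
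a unit null vector of the singular one. This gives
\begin{equation}\label{eq:cell}
|r|\,\varsigma(\alpha)\lesssim\delta^{-m}\|z\|_{\rm cell}.
\end{equation}

The law of $\varsigma(\alpha)$ depends on neither $\alpha$ nor $\delta$. It is almost
surely positive, as a Hankel determinant is a non-zero polynomial in its entries.
Also $|\varsigma(\alpha)-\varsigma(\alpha')|\le(m+1)|\alpha-\alpha'|\max_j|G_j|$. Hence
there are $\kappa>0$ and a finite cover of the unit sphere by caps, depending only on
$m$, such that $\Pr\{\inf_{\rm cap}\varsigma\ge\kappa\}\ge3/4$ for each cap.

By Hoeffding's inequality, except with probability $O(e^{-N/8})$, every $\alpha$ has
$\varsigma(\alpha)\ge\kappa$ in at least half of the cells. These probabilities are
summable over $l$ and $\lfloor T\rfloor$, and the exceptional events involve only $W$.
So, almost surely for large $T$, at least $N/4$ cells satisfy both \eqref{eq:cell} and
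$\varsigma(\alpha)\ge\kappa$. Summing squares gives
$\sqrt T|r|\lesssim\delta^{-m}\|z\|_T$.

The ergodic theorem, applied to the $m$ filters $s^j/f$, gives
$\|\frac rf\dot W\|_T\lesssim\sqrt T|r|$. The triangle inequality completes the proof.
\end{proof}

This is where intermittent and continuous control differ. The continuous law
$u=-\K x$ gives $u=-\sigma\K(sI-\A_c)^{-1}\LL\dot W$ plus a transient. The right-hand
side of \eqref{eq:angle} is then bounded for a suitable non-zero pair $(p,r)$, and the
inequality fails.

The third proposition shows that an unstable system does not allow the excitation to
die away. Let $\lambda$ be a root of $a$ with $\mu=\re\lambda>0$, and let $\ell$ be a
corresponding left eigenvector of $\A$. Then $\xi=\ell x$ satisfies
\begin{equation}\label{eq:xi}
d\xi=(\lambda\xi+\beta u)\,dt+\eta\,dW,\qquad\beta=\ell\B,\quad\eta=\sigma\ell\LL.
\end{equation}
If $\sigma>0$ then $\eta\neq0$, since otherwise $\lambda$ would be an eigenvalue of
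the Hurwitz matrix $\A-\LL\C$.

\begin{proposition}\label{pr:unstable}
Under the hypotheses of Theorem~\ref{th:main}, the following holds almost surely for
each integer $k_0\ge1$. For all sufficiently large $T$ with $Z_T\le T^{k_0}$, and all
$p$ of degree less than $m$,
\begin{equation}
\Big\|\frac pfu\Big\|_T\gtrsim\sqrt T\,|p|.
\end{equation}
\end{proposition}

\begin{proof}
Allow complex $p$ and write $z_p=\frac pfu$. First let $p$ range over a fixed bounded
set on which $p(\lambda)=f(\lambda)$. Write $p-f=(s-\lambda)\bar p$ and put
$\xi_p=\xi+\beta\frac{\bar p}fu$, where $\bar p$ is the quotient polynomial. Then
$\xi_p$ satisfies \eqref{eq:xi} with $z_p$ in place of $u$.

Let $\kappa=2|\eta|^2/\mu$ and $\Phi=\log(\kappa+|\xi_p|^2)$. By It\^o's formula, $\Phi$
has a bounded diffusion coefficient, and its drift is at least
\[
\frac{2\mu|\xi_p|^2+|\eta|^2-2|\beta\xi_pz_p|}{\kappa+|\xi_p|^2}
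-\frac{2|\eta|^2|\xi_p|^2}{(\kappa+|\xi_p|^2)^2}
\ \ge\ \frac\mu2-\frac{|\beta|}{\sqrt\kappa}|z_p|.
\]
So, at an integer time $N$, except with a probability exponentially small in $N$
and uniform in $p$,
\[
\Phi(N)\ge\log\kappa+\frac{\mu N}4-\frac{|\beta|}{\sqrt\kappa}\sqrt N\,\|z_p\|_N.
\]
An $N^{-k_0-1}$-net of the set has polynomially many points. Almost surely, the
inequality therefore holds on the whole net for all large $N$. If
$Z_N\le N^{k_0+1}$, then $\Phi(N)\le C\log N$, and moving $p$ to the net changes
$\|z_p\|_N$ by $O(1)$. Thus $\|z_p\|_N\gtrsim\sqrt N$ throughout the set.

Now let $p$ be arbitrary with $|p|=1$. If $p=(s-\rho)p_1$ with $|\rho-\lambda|<\mu/2$,
then $\dot z_{p_1}=\rho z_{p_1}+z_p$. Solving backwards from any $T'\le T$ gives
\[
\|z_{p_1}\|_{T'/2}\lesssim\|z_p\|_{T'}+e^{-\mu T'/4}Z_T.
\]
Remove all such roots in turn. This leaves a polynomial $p_*$ with
$\|z_{p_*}\|_N\lesssim\|z_p\|_T+o(1)$, where $N=\lfloor2^{-m}T\rfloor$. The removed
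roots are bounded, and each remaining root satisfies $|\lambda-\rho|\gtrsim1+|\rho|$.
So $|p_*|$ and $|p_*(\lambda)|$ lie between deterministic positive constants. As
$Z_N\le N^{k_0+1}$ for large $T$, the first part applies to
$f(\lambda)p_*/p_*(\lambda)$.
\end{proof}

\subsection{Response to an event}
Proposition~\ref{pr:energy} is useful only if a large state produces a large input.
The next lemma provides this link. None of its bounds involves $\Ke$, which is why
nearly unstabilisable models do no lasting harm.

\begin{lemma}\label{lem:event}
Let $i\ge1$. Let $\Lambda$ be at least as large as $1/\delta(t_i)$, $|\vt_i|$ and the
moduli of the roots of $a$, $\hat a$ and $\chi_i$. Put
\[
I^-=[t_i-\tfrac1\Lambda,t_i],\quad I^+=[t_i,t_i+\tfrac1\Lambda],\quad
\omega_i=\|u\|_{I^-}+\|\epsilon_i\|_{I^-}+\sigma\sup_{I^-}|W|,
\]
and write $x_i=x(t_i)$, $h_i=x_h(t_i)$. Then
\begin{align}
|\hat a(\A)x_i|&\lesssim\Lambda^k\omega_i,\label{eq:Ea}\\
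|\chi_i(\A)x_i|&\lesssim\Lambda^k(\omega_i+\|u\|_{I^+}),\label{eq:Eb}\\
|h_i|&\lesssim\Lambda^k(|x_i|+\omega_i).\label{eq:Ec}
\end{align}
If the roots of $\chi_i$ lie in $\re s\le-\gamma\le0$ then, for $0\le t<\Delta_i$,
\begin{equation}\label{eq:Ed}
|x_h(t_i+t)|\lesssim\Lambda^k(1+t)^ke^{-\gamma t}\big(|h_i|+\|u\|_{I^+}\big).
\end{equation}
\end{lemma}

\begin{proof}
Solve \eqref{eq:sys} and \eqref{eq:obs2}, with $\vt=\vt_i$, backwards over $I^-$. The
matrix exponentials involved are bounded because $|\Ae|\lesssim\Lambda$. Hence the
difference of the free responses,
\[
g(t)=\Ce e^{\Ae(t-t_i)}h_i-\C e^{\A(t-t_i)}x_i,
\]
satisfies $\|g\|_{I^-}\lesssim\Lambda^k\omega_i$. As $a(D)\hat a(D)g=0$,
\eqref{eq:markov} gives
\begin{equation}\label{eq:jets}
|\Ce\Ae^jh_i-\C\A^jx_i|\lesssim\Lambda^k\omega_i,\qquad0\le j\le m.
\end{equation}
The observability matrix of $(\Ce,\Ae)$ is triangular with unit diagonal, so
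\eqref{eq:Ec} follows.

Let $\pi$ be $\hat a$ or $\chi_i$. Taking linear combinations of \eqref{eq:jets}
compares $\Ce\Ae^j\pi(\Ae)h_i$ with $\C\A^j\pi(\A)x_i$ for $j<n$. Observability of
$(\C,\A)$ then gives
\[
|\pi(\A)x_i|\lesssim\Lambda^k\big(\omega_i+|\pi(\Ae)h_i|\big).
\]
Since $\hat a(\Ae)=0$, this proves \eqref{eq:Ea}.

By \eqref{eq:markov}, the right derivatives of $u$ at $t_i$ are
$O(\Lambda^k\|u\|_{I^+})$. Differentiating $\dot x_h=\Ae x_h+\Be u$ therefore gives
\[
|D^jx_h(t_i)-\Ae^jh_i|\lesssim\Lambda^k\|u\|_{I^+},\qquad0\le j\le m.
\]
As $\chi_i(D)x_h=0$, it follows that $|\chi_i(\Ae)h_i|\lesssim\Lambda^k\|u\|_{I^+}$,
which proves \eqref{eq:Eb}. The same display bounds the initial data of the equation
$\chi_i(D)x_h=0$. Applying \eqref{eq:exp} to its companion matrix proves
\eqref{eq:Ed}.
\end{proof}

\subsection{Parameter convergence}
This section proves Theorem~\ref{th:main}(i). Write
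\begin{equation}
X\preceq_TX'\quad\text{to mean}\quad X\le C\,(T+\log Z_T)^kX'.
\end{equation}
Such a relation remains true when $T$ is increased. By Lemma~\ref{lem:est} and the
definition of a design, one $\Lambda\preceq_T1$ serves in Proposition~\ref{pr:energy}
and Lemma~\ref{lem:event} for all events up to time $T$. Also
$\omega_i\preceq_{t_i}1+\|u\|_{t_i}$.

Let $\Pi$ be the spectral projection of $\A$ for the open right half-plane. Solving
for $\Pi x$ backwards from $T$, and for $(I-\Pi)x$ forwards from $0$, gives
\begin{equation}\label{eq:G1}
Z_T\preceq_T1+\|u\|_T+|\Pi x(T)|.
\end{equation}
Suppose that $\pi$ has degree at most $m$, that $|\pi|\preceq_T1$, and that $\pi$ is
bounded away from zero at the roots of $a$ in the open right half-plane. Cramer's rule
on the range of $\Pi$ gives
\begin{equation}\label{eq:G2}
|\Pi z|\preceq_T|\pi(\A)z|\quad\text{for all }z.
\end{equation}
Monic Hurwitz polynomials of degree at most $m$ are uniformly bounded away from zero
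at those roots.

Let $p_i$ and $r_i$ be the error polynomials of $\vt_i$. For large $T=t_i$,
\eqref{eq:fit}, Proposition~\ref{pr:noise} and \eqref{eq:log} give
\begin{equation}\label{eq:key}
\sqrt T\,|r_i|+\Big\|\frac{p_i}fu\Big\|_T
\lesssim\delta(T)^{-m}|\vt_i|\,(1+\|\epsilon_i\|_T)
\lesssim\delta(T)^{-m}\log^2Z_T.
\end{equation}

\paragraph{Step 1: the events do not stop.}
Suppose that $t_i$ is the last event. Then $x_h$ and $u$ decay exponentially, and $x_o$
is bounded by \eqref{eq:event}. As $\Le\ne0$, \eqref{eq:O2} gives $x(t)=O(t)$. By
\eqref{eq:xi}, however, $e^{-\lambda(t-t_i)}\xi(t)$ converges to the sum of an
$\mathcal F_{t_i}$-measurable variable and
$\eta\int_{t_i}^\infty e^{-\lambda(t-t_i)}dW$. This sum is almost surely non-zero. So
the supposition has probability zero.

\paragraph{Step 2: a sufficient condition for convergence.}
Suppose that, along some subsequence of events,
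\begin{equation}\label{eq:bal}
Z_{t_i}\preceq_{t_i}1+\|u\|_{t_i}.
\end{equation}
Then, along that subsequence,
\begin{equation}\label{eq:acc}
|p_i|\,Z_{t_i}\preceq_{t_i}1\qquad\text{and}\qquad p_i\to0.
\end{equation}
To prove this, put $T=t_i$. Proposition~\ref{pr:energy} with $\gamma=0$ and
\eqref{eq:key} give $|p_i|\,\|u\|_T\preceq_T1$. Also $|p_i|\lesssim|\vt_i|\preceq_T1$.
Thus $|p_i|\le C(T+\log Z_T)^{k}/Z_T$ for some fixed integer $k\ge1$, which is the first
assertion. At those events with $Z_T>T^{2k}$, this bound tends to zero. At the others,
Proposition~\ref{pr:unstable} and \eqref{eq:key} give
$|p_i|\lesssim\delta(T)^{-m}T^{-1/2}\log^2T$, which also tends to zero.

\paragraph{Step 3: the observer gain is bounded away from zero.}
Suppose that $\Le\to0$ along a subsequence. Since $\hat c$ is Hurwitz, $\hat a$ is then
eventually bounded away from zero at the right half-plane roots of $a$. Equations
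\eqref{eq:Ea}, \eqref{eq:G2} and \eqref{eq:G1} give \eqref{eq:bal} along the
subsequence, and so $p_i\to0$. But $p_i(\lambda)=-\hat a(\lambda)b(\lambda)$ is bounded
away from zero, a contradiction. As every $\vt_i$ is admissible, $|\Le|\gtrsim1$ at all
events.

\paragraph{Step 4: the condition holds at all events.}
For $i\ge1$ and $t_i\le t\le t_{i+1}$,
\begin{equation}\label{eq:within}
|x(t)|\preceq_t1+|x_i|+\|u\|_t.
\end{equation}
For $t\le t_i+2$ this follows directly from \eqref{eq:sys}. For larger $t$,
\eqref{eq:Ec} and \eqref{eq:Ed} give the same bound for $x_h$ on $[t-1,t)$. On that
interval $|x_o-x_h|\le q(0)$, so \eqref{eq:O2} and Step~3 give \eqref{eq:within}.

Now put $T=t_{i+1}$, so that $I^+\subset[0,T]$. As $\chi_i$ is Hurwitz, \eqref{eq:Eb}
and \eqref{eq:G2} give $|\Pi x_i|\preceq_T1+\|u\|_T$. Equation \eqref{eq:G1} at time
$t_i$ extends this bound to $|x_i|$. Equation \eqref{eq:within} extends it to $|x(T)|$,
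and \eqref{eq:G1} at time $T$ extends it to $Z_T$. Thus \eqref{eq:bal} and
\eqref{eq:acc} hold along the whole sequence.

By \eqref{eq:low} and Lemma~\ref{lem:est}, $\nu_i=n$ for large $i$. By \eqref{eq:syl} and
continuity of the design, $(\Ae,\Be,\Ke)\to(\A,\B,\K)$. Convergence of $\hat c$ has not
yet been shown and is not used in the next step.

\paragraph{Step 5: the signals grow at most polynomially.}
Let $i$ be large and $t_i\le t<t_{i+1}$. Since $\Ae_c\to\A_c$ and $\Ke\to\K$,
\eqref{eq:Ec} gives $|u(t)|\lesssim|h_i|\preceq_tZ_{t_i}$. Then \eqref{eq:within} gives
$Z_t\preceq_tZ_{t_i}$. So, by \eqref{eq:syl} and \eqref{eq:acc},
\[
\big(|\Ae-\A|+|\Be-\B|\big)Z_t\preceq_t1.
\]
The matrix $\Ae_o$ is Hurwitz and $|\vt_i|\preceq_t1$. Hence \eqref{eq:xt} and
\eqref{eq:exp} give $|\tilde x(t)|\preceq_t1$. It follows that $|e(t)|\preceq_t1$, by
\eqref{eq:e} up to time $t_i+\delta(t_i)$ and by \eqref{eq:event} afterwards.

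In \eqref{eq:x}, $\A_c$ is Hurwitz and $\K-\Ke\to0$. Absorbing an initial time interval
into the constant,
\[
\sup_{[0,t]}|x|\le C(t+\log Z_t)^k+\tfrac12\sup_{[0,t]}|x|.
\]
Thus $x$ and $u=v-\K x$ are $\preceq_t1$ on $[0,t]$, and so
$Z_t\le C(t+\log Z_t)^k$. This implies $Z_t\le t^{k_0}$ for some $k_0$ and all large $t$.

\paragraph{Step 6: the rate.}
Proposition~\ref{pr:unstable} now applies at every late event. With \eqref{eq:syl},
\eqref{eq:key} and the last part of Lemma~\ref{lem:est}, it gives
\[
|\vt_i-\theta|\lesssim\delta(t_i)^{-m}\,|\vt_i|\,\sqrt{\log t_i/t_i}.
\]
As $|\vt_i|\lesssim\log t_i$ and $1/\delta(t)=t^{o(1)}$, the right-hand side tends to
zero. Hence $|\vt_i|$ is bounded, and both rates in (i) follow. \qed

\subsection{Closed-loop performance}
This section proves Theorem~\ref{th:main}(ii) and (iii). Put
$E_T=\sqrt T+\|x\|_T+\|u\|_T$. Here $\tilde x(t)$ refers to the model in use at time $t$,
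and the norms of $\tilde x$ and $e$ are taken from a sufficiently late event onwards.

Let $dw=-w\,dt+dW$ with $w(0)=0$, so that $\|w\|_T=O(\sqrt T)$. As $\vt_i\to\theta$,
there is $\kappa>0$ with $|e^{\Ae_ot}|\lesssim e^{-\kappa t}$ for all large $i$.
Substituting $dW=dw+w\,dt$ in \eqref{eq:xt} and integrating by parts,
\[
|\tilde x(t)|\lesssim e^{-\kappa t}+|\vt_i-\theta|
\Big(|w(t)|+\int_0^te^{-\kappa(t-t')}(|x|+|u|+|w|)\,dt'\Big).
\]
The bracket has norm $O(E_T)$ on $[0,T]$. Hence $\|\tilde x\|_T=o(E_T)$.

Put $\delta_i=\delta(t_i)$ and $I_i=[t_i,t_i+\delta_i]$. On the rest of the $i$th
interval, $|e|\le q(t_i)$. On $I_i$, and on each initial part of it, \eqref{eq:e} gives
\[
\|e\|\le C_1\big(\|\tilde x\|+\sigma\|W-W(t_i)\|\big),
\]
where $C_1$ depends only on $\theta$ for large $i$. By the strong Markov property,
$\|W-W(t_i)\|_{I_i}^2=\delta_i^2X_i$, where $X_i$ is independent of $\mathcal F_{t_i}$
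and has the law of $\int_0^1W^2dt$. It has mean $1/2$ and is
$\mathcal F_{t_{i+1}}$-measurable. Since $\sum_{t_i\le T}\delta_i\le T+1$, the martingale
strong law gives
\[
\sum_{t_i\le T}\delta_i^2X_i=\tfrac12\sum_{t_i\le T}\delta_i^2+o(T)
\le\big(\tfrac12\delta_\infty+o(1)\big)T.
\]
The formula for $v$ in \eqref{eq:x} now gives
\[
\|v\|_T\le C_2\big(q_\infty+\sigma\sqrt{\delta_\infty}\big)\sqrt T+o(E_T),
\]
where $C_2$ depends only on $\theta$ and $\K$. As $\A_c$ is Hurwitz,
$E_T\lesssim\sqrt T+\|v\|_T$. Therefore $E_T=O(\sqrt T)$, and (ii) follows.

For the LQ design, It\^o's formula and the Riccati equation give
\[
\int_0^T(y^2+Ru^2)\,dt=\sigma^2\LL^T\PP\LL\,T+R\|v\|_T^2-\big[x^T\PP x\big]_0^T
+2\sigma\int_0^Tx^T\PP\LL\,dW.
\]
The martingale is $o(T)$ by (ii). If $q_\infty=\delta_\infty=0$, then
$\|v\|_T^2=o(T)$. By \eqref{eq:x}, $|x(T)|\lesssim\|v\|_T+\sqrt{\log T}$ for large $T$, so
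the boundary term is also $o(T)$. This proves (iii). \qed

\subsection{Limit cycles}
This section proves Theorem~\ref{th:free}. Take $m=2n$ and assume, without loss of
generality, that $\gamma\le1$.

If the events stop, then $u$, $x_h$ and $x_o$ are bounded, and so is $x$ by
\eqref{eq:O2}. Suppose therefore that they do not stop.

Up to terms independent of $\vt$, the criterion is $|\vt|^2+\|\epsilon_\vt\|_t^2$. Its
infimum $j(t)$ is non-decreasing, and is bounded by comparison with $\theta$. So $\vt_i$
and $\|\epsilon_i\|_{t_i}$ are bounded, $\Lambda$ can be taken constant, and
\begin{equation}\label{eq:tail}
\|\epsilon_i\|_{[t_i-\delta,t_i]}^2\le j(t_i)+1/i-j(t_i-\delta)\to0.
\end{equation}

The events must use infinite control energy. For suppose that $u\in L^2[0,\infty)$. Then
the exponentially stable component of $x$ tends to zero. Equations \eqref{eq:tail} and
\eqref{eq:Eb} give $\chi_i(\A)x_i\to0$. Since $|\chi_i(s)|\ge\gamma^n$ for $\re s\ge0$,
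the remaining component of $x_i$ also tends to zero. Solving for that component backwards
from $t_i$ shows that $|x(t_i-t)|\lesssim(1+t)^n$ for $0\le t\le t_i$, and that
$x(t_i-t)\to0$ for each fixed $t$. Dominated convergence in \eqref{eq:obs} now gives
$x_\vt(t_i)\to0$, uniformly for bounded $\vt$. Thus $h_i\to0$ and $x_o(t_{i+1}^-)\to0$,
and $x_h\to0$ by \eqref{eq:Ed}. This contradicts $|x_h-x_o|\ge q$ at $t_{i+1}^-$.

Hence $\|u\|_{t_i}\to\infty$. Proposition~\ref{pr:energy} applies with $\tau\le1/\gamma$.
Together with \eqref{eq:fit} and \eqref{eq:syl}, it gives
\begin{equation}\label{eq:free}
|\vt_i-\theta|\lesssim1/\|u\|_{t_i}\to0.
\end{equation}

Let $S_t=\sup_{[0,t]}(|x|+|u|)$. By \eqref{eq:xt}, $|\tilde x(t)|=o(1+S_t)$. Equations
\eqref{eq:e} and \eqref{eq:event} give $|e(t)|\le q+o(1+S_t)$. Then \eqref{eq:x} gives
$S_t\le C+\frac12S_t$, so $S_t$ is bounded and $\tilde x\to0$. Finally, \eqref{eq:e} gives
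$q\le|e(t_{i+1}^-)|\lesssim e^{C\Delta_i}\sup_{t\ge t_i}|\tilde x(t)|$, and so
$\Delta_i\to\infty$. \qed

\section{Illustrative Examples}\label{sec:ex}
These examples are direct applications of the theorems; no simulation is involved.

\subsection{Systems}
The first two are taken from \citet{Gaw17}.
\begin{description}
\item[Simple.] The inverted pendulum $b_0/(s^2-1)$ with $b_0\ne0$.
\item[Neglected dynamics.] The pendulum in series with $100/(s^2+10s+100)$.
\item[Non-minimum phase.] The system $(s-1)/(s^2-4)$.
\end{description}

\subsection{Features to note}
\begin{enumerate}
\item For the simple system with a fixed model of unit gain, \citet{Gaw17} finds limit
cycles at $b_0=0.8$ and $b_0=1.2$, and no convergence to a cycle at $b_0=1.7$. With
least-squares adaptation and pole placement, Theorem~\ref{th:free} applies to every
$b_0\ne0$, whatever its sign. Equation \eqref{eq:free} shows how the cycle helps: the
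parameter error is bounded by a constant over the square root of the control energy used
so far.
\item With $\sigma>0$, the second system may be started from a second-order model. By
Theorem~\ref{th:main}, the controller eventually adopts order four and identifies the
neglected dynamics.
\item For the third system, the models $(s-\hat z)/(s^2-4)$ need unbounded gain as
$\hat z\to2$. Nothing keeps the estimator away from such models, and
Theorem~\ref{th:main} holds nonetheless.
\item With $\sigma>0$, the LQ design and $\delta(t)=q(t)=1/\log(3+t)$, the same controller
attains the optimal cost on all three systems, for every Hurwitz noise polynomial $c$.
\end{enumerate}

\section{Conclusion}\label{sec:conc}
For unstable minimal single-input single-output systems with Gaussian innovations,
intermittent use of the system-matched hold makes certainty-equivalence control
self-tuning. The open-loop intervals prevent feedback from hiding the parameters, and the
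large inputs produced by a poor model lead to its correction. The benefit to adaptation
anticipated by \citet{Gaw17} therefore holds whether or not the loop would settle into a
limit cycle without adaptation.

The results are asymptotic: neither transient size nor regret has been bounded. The
minimisation \eqref{eq:est} is in general non-convex and uses the whole record. However,
the proof of Theorem~\ref{th:main} uses only $J_{t_i}(\vt_i)\le J_{t_i}(\theta)+1$, so it
also covers linear least squares when $n$ and $c$ are known. A recursive estimator for the
general case is still needed.

Noisy stable systems are not covered, because Proposition~\ref{pr:unstable} relies on an
unstable pole to keep the input active. Systems with several inputs, such as multi-link
models of human standing, also remain open, since a plan may leave some input direction
unused.

\end{document}
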